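# Latency Advantages in Permissionless Auctions: Lower Bounds When the Last Mover Knows the Turnout

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moallemi, Pai and Robinson show that the last mover in a first-price common-value auction without a reserve earns the value of an exchange option. We ask how much of this a different auction could recover. We assume that identities are free, that the number of early bidders (the turnout) is random, and that the last mover knows the turnout while the early bidders, who play symmetrically, do not.

Suppose the probabilities of turnout $0,1,2,\dots$ are nonincreasing. Then in every equilibrium of every anonymous sealed-bid mechanism that always sells, the last mover keeps at least one fifth of the exchange option, however large the expected turnout. Under Black–Scholes with a short latency advantage, the seller loses at least 32% of the option's value even if the good may go unsold. For general turnout distributions we give a bound in terms of one parameter.

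For a class of value distributions that includes the lognormal, we also find the exact worst-case revenue given the ratio of mean to maximum turnout, in the limit where the last mover is almost never alone. A rationed fixed price attains it. As the ratio tends to zero, the early bidders add nothing to what the seller could earn from the last mover alone.

## 1 Introduction

When a volatile asset is auctioned, a bidder who can wait slightly longer than the others bids with a fresher price in hand. Moallemi, Pai and Robinson (2025), henceforth MPR, measure what this costs the seller in a first-price auction. An early bidder, Alice, knows only the distribution $F$ of the value. The last mover, Bob, knows the value but not Alice's bid. With no reserve price, Bob's profit and the seller's loss both equal the exchange option

$$X=\mathbb E[(v_1-v_2)^+],\qquad v_1,v_2\ \text{i.i.d. from }F .$$

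Under Black–Scholes with initial price $p_0$, volatility $\sigma$ and a short lead $T$, this is about $0.564\,p_0\sigma\sqrt T$.

One might hope that another format does much better. A seller who could recognize Alice would sell to her at the expected value and lose nothing. A seller who cannot might cap the fill of each bid, or penalize everyone when too many bids arrive. On a blockchain, however, Bob can bid under many names, and the seller does not know how many bids to expect.

We consider a model with these two features in which Bob also knows how many early bidders there are. The seller may use any anonymous sealed-bid mechanism, including lotteries, partial fills, fees and subsidies. She may tailor it to all the distributions and select its best equilibrium among those in which early bidders play symmetrically.

Our main result is that a fixed fraction of the exchange option survives (Theorem 1). The fraction depends only on a parameter $\kappa$ that measures how predictable turnout is. For mechanisms that always sell it is at least $(1-\kappa)/(4+\kappa)$, and it is at least $1/5$ when the turnout probabilities are nonincreasing.

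We then examine how tight this is. For bounded turnout with $\kappa\le1/2$, we determine the least loss of an always-selling mechanism within a factor of nine, up to a term for the event that Bob is alone (Theorem 2). When $\ln v$ has a log-concave density, we find the exact worst case over turnout distributions with a given ratio of mean to maximum, as the chance that Bob is alone vanishes (Theorem 3). For uniform or geometric turnout, the first-price auction loses $O(X)$, again apart from the event that Bob is alone (Theorem 4).

For example, take Black–Scholes values with small $\sigma\sqrt T$ and turnout uniform on $\{0,\dots,K\}$. As $K\to\infty$, the least achievable loss lies between $0.183$ and $0.277$ times $p_0\sigma\sqrt T$. In this setting MPR's loss can be cut by a factor of $2$, but not by a factor of $3.1$. We do not determine the exact constant.

### 1.1 Applications

**Choice of format.** For a fixed $\kappa<1$, an on-chain application cannot escape the $\sigma\sqrt T$ rate by rewriting its auction contract. Nor can it escape the incentive to play timing games while keeping its loss of that order (Theorem 5).

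**Privacy of turnout.** MPR list privacy of bids among the guarantees that an on-chain auction needs. Our bounds hold with perfectly private bids. They suggest that a protocol should also hide how many bidders are present.

### 1.2 Literature Review

The equilibrium with one informed bidder is due to Engelbrecht-Wiggans, Milgrom and Weber (1983). MPR add a reserve price and the option interpretation. Moallemi, Pai, Robinson and Schlegel (2026) let each bidder lead on a different information source, and again find rents proportional to a standard deviation. Lauermann and Speit (2023) study common values with an unknown number of bidders. These papers all fix the auction format.

When the format is free and identities are fixed, the seller can often extract nearly all of a common value (McAfee, McMillan and Reny, 1989). Even against the worst information structure, the loss vanishes as the number of bidders grows (Du, 2018; Brooks and Du, 2021). Our bound does not decay with the number of bidders. We know of no earlier bound of this kind for latency rents that covers all formats.

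False-name bidding was studied by Yokoo, Sakurai and Matsubara (2004). The work closest to ours in method is Pan, Mazorra, Schlegel and Mamageishvili (2024). With private values, they show that ex post Sybil-proofness, with symmetry and other standard axioms, forces the second-price auction, and that Bayesian Sybil-proofness does not. Our Lemma 1 is a common-value, Bayesian form of their inequality (3), in which a bidder clones a rival. Lemma 2 is related to the Sybil-proof reward sharing of Mazorra and Della Penna (2023). Zeng (2025) shows that, with private values, concealing the number of bidders can be essential for deterring shill bids while maximizing revenue.

The rationed fixed price, with a discount that compensates uninformed buyers, comes from Rock (1986). An insider who observes uninformed demand appears in Rochet and Vila (1994). Weighting incentive constraints to bound revenue follows Myerson (1981) and Cai, Devanur and Weinberg (2016).

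## 2 Model

1. One unit of a good is for sale. Its common value $v\sim F$ has a positive density on $(0,\infty)$ and finite mean $p_0$. Everyone is risk neutral.
2. The *turnout* $N$ is the number of early bidders. It is independent of $v$, has law $\lambda_n=\mathbb P(N=n)$ on $\{0,1,\dots\}$, and satisfies $0<\mathbb E N<\infty$.
3. Early bidders observe neither $v$ nor $N$. Bob observes both, but not their messages.
4. Each bidder sends a finite, possibly empty, list of messages from an arbitrary measurable space.
5. A *mechanism* assigns each message a share of the good and a payment of either sign. Shares are nonnegative and sum to at most one. Permuting the messages permutes the outcome. A bidder receives the shares and makes the payments of all of his or her messages.

Randomized mechanisms are covered by taking expected shares and payments.

In an *equilibrium*, the early bidders independently use one mixed strategy, as is standard under population uncertainty (Myerson, 1998). It is a best response to the belief that $N=n$ with probability $n\lambda_n/\mathbb EN$. Bob best responds at every $v$ and every $n$ in the support of $\lambda$. We require the bidders' total absolute payments to be integrable, and we ignore the null set of values at which they are not conditionally integrable.

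Write $\Pi_B$ for Bob's expected profit, $\mathrm{Rev}$ for expected revenue, and $\mathrm{Loss}=p_0-\mathrm{Rev}$. Let $q(v)$ be the expected quantity sold at value $v$. An equilibrium *always sells* if $q=1$ almost everywhere. We also use

$$\bar F=1-F,\qquad \mathrm{Call}(r)=\mathbb E(v-r)^+,\qquad \mathrm{Put}(r)=\mathbb E(r-v)^+ .$$

Two numbers describe the turnout law. Its *predictability* is

$$\kappa(\lambda)=\sup_{M\ge 1}\frac{\mathbb E[N\mid N\le M]}{M},$$

where $M$ ranges over integers with $\mathbb P(N\le M)>0$. A seller who offers $M$ places, and is not oversubscribed, can expect early bidders to fill at most this fraction of them.

For $n\le m$ let $\delta(n,m)=1-n/m$, with $\delta(0,0)=1$. This is Bob's fraction of the apparent early bidders if he inflates their number from $n$ to $m$. For a function $a\ge0$ on the support of $\lambda$, let

$$a^*(n)=\sup_{m\ge n}\delta(n,m)\,a(m),$$

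with $m$ ranging over the support. The *dilution constant* $\mu(\lambda)$ is the largest $\mu$ such that $\mathbb E a^*(N)\ge\mu\,\mathbb Ea(N)$ for every such $a$.

### 2.1 Application to On-Chain Auctions

MPR describe a chain with several concurrent proposers and private transactions, in which one actor can add transactions after everyone else. The auction contract sees only an unordered set of messages from pseudonymous addresses. If the last actor also collects the other bidders' submissions, he may learn how many bidders there are without learning their bids.

Our assumption is that Bob knows the number of *bidders*. Counting ciphertexts need not reveal this if bidders can hide behind cover traffic.

## 3 Results

### 3.1 A Lower Bound for All Mechanisms

**Theorem 1.** *Let $\kappa(\lambda)\le\kappa<1$ and $0<\mu\le\mu(\lambda)$, and put $\alpha=\kappa/(1-\kappa)$. Every equilibrium of every mechanism satisfies the following.*

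*(a) With $c=1/(\alpha+1/\mu)$ and $v_1,v_2$ i.i.d. from $F$,*

$$\Pi_B\ge c\,\mathbb E\big[q(v_1)(v_2-v_1)^+\big],\qquad \mathrm{Loss}\ge \mathbb E\min\{v_1,\ c\,(v_2-v_1)^+\}.$$

*In particular, $\Pi_B\ge cX$ if the equilibrium always sells.*

*(b) For any $r>0$, with $m_r=\mathbb E[v\mid v>r]$ and $c_r=\big(\alpha+\frac{F(r)}{\mu\bar F(r)}\big)^{-1}$,*

$$\Pi_B\ge c_r\,\mathbb E[q(v)(m_r-v);\,v<r],\qquad \mathrm{Loss}\ge\mathbb E\big[\min\{v,\ c_r(m_r-v)\};\,v<r\big].$$

*One may always take $\mu=\max\{(1-\kappa)/4,\ (1-\sqrt\kappa)^2\}$, which gives $c\ge(1-\kappa)/(4+\kappa)$. If $\lambda_0\ge\lambda_1\ge\cdots$, one may take $\kappa=1/2$ and $\mu=1/4$, which gives $c=1/5$.*

We comment on the assumptions before giving the proof.

**Unpredictable turnout.** If $\lambda_0=0$, then $\kappa(\lambda)=1$, because Bob cannot fake the lowest possible turnout. For bounded turnout, including MPR's case $N\equiv1$, a subsidy paid in that state makes the loss arbitrarily small (Appendix A.2). So the theorem needs $\kappa<1$. However, its constants do not shrink with $\lambda_0$. Section 3.4 gives a version with $\lambda_0=0$ for mechanisms that respect a limit price.

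**Bob's knowledge.** Suppose Bob could not observe $N$, and let $K$ be the largest possible turnout. Sell pro rata to all messages at $p_0-\varepsilon$, but if more than $K$ arrive, cancel the sale and fine each message $f$. Bob then stays out unless $v>\lambda_Kf$. Both $f\bar F(\lambda_Kf)$ and $\mathbb E[v;\,v>\lambda_Kf]$ vanish as $f\to\infty$. So for large $f$ there is an equilibrium in which each early bidder sends one message, and the loss is at most $\lambda_0p_0+2\varepsilon$. This assumption therefore cannot be dropped either.

#### Proof of Theorem 1

Fix an equilibrium. Given turnout $n$ and value $v$, let $x_B(n,v)$ and $t_B(n,v)$ be Bob's expected share and payment. Let $x_A(n,v)$ and $t_A(n,v)$ be the corresponding totals for the early bidders. Define

$$U=vx_B-t_B,\qquad A=vx_A-t_A,$$

$$u(v)=\mathbb E\,U(N,v),\qquad S(v)=\mathbb E[U(N,v)+A(N,v)],$$

where the last two expectations are over $N$. Every bidder can abstain, so $U\ge0$ and the early bidders' ex ante total payoff is nonnegative. Hence

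$$\mathbb E S(v)\ge\mathbb Eu(v)=\Pi_B,\qquad \mathrm{Loss}=\mathbb ES(v)+\mathbb E[v(1-q(v))].\tag{1}$$

The proof uses one family of deviations.

**Lemma 1.** *For $n\le m$ in the support of $\lambda$ and values $v,w$,*

$$U(n,v)\ge\big[U(m,w)+(v-w)x_B(m,w)\big]+\delta(n,m)\big[A(m,w)+(v-w)x_A(m,w)\big].$$

*Proof.* At $(n,v)$, Bob can send the list he would send at $(m,w)$, together with $m-n$ independent draws from the early bidders' strategy. Up to order, the messages then have their equilibrium distribution at $(m,w)$. By anonymity, each of the $m$ early lists has expected share $x_A(m,w)/m$ and expected payment $t_A(m,w)/m$. Bob owns $m-n$ of these lists, so the right side is his payoff from the deviation. If $m=0$, the second bracket is zero. ∎

The next lemma says that the seller cannot reward the early bidders without also rewarding Bob.

**Lemma 2.** $S(v)\le(1+\alpha)\,u(v)$.

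*Proof.* Fix $v$ and an integer $K$. Let $y(m)=A(m,v)^+/m$ for $m$ in the support with $1\le m\le K$, and let $y(m)=0$ otherwise. Put $\bar y(k)=\max_{m\ge k}y(m)$. We claim that for every $n$ in the support,

$$U(n,v)\ge\sum_{k>n}\bar y(k).$$

Use downward induction on $n$. If $\bar y(n+1)=0$, as it is for $n\ge K$, the claim is just $U\ge0$. Otherwise choose $m>n$ with $y(m)=\bar y(n+1)$. Lemma 1 with $w=v$ gives $U(n,v)\ge U(m,v)+(m-n)y(m)$. Since $\bar y(k)=y(m)$ for $n<k\le m$, the claim at $m$ implies the claim at $n$.

Let $d_M=\bar y(M)-\bar y(M+1)\ge0$. Then

$$u(v)\ge\sum_{M\ge1}d_M\,\mathbb E(M-N)^+,\qquad \mathbb E[A(N,v);\,N\le K]\le\sum_{M\ge1}d_M\,\mathbb E[N;\,N\le M].$$

The inequality $\mathbb E[N;\,N\le M]\le\kappa M\,\mathbb P(N\le M)$ rearranges to $\mathbb E[N;\,N\le M]\le\alpha\,\mathbb E(M-N)^+$. Letting $K\to\infty$ gives $\mathbb EA(N,v)\le\alpha u(v)$. ∎

Bob can also buy a fixed fraction of the good on the terms that prevail at any lower value.

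**Lemma 3.** *If $w\le v$, then $S(w)+(v-w)q(w)\le u(v)/\mu$.*

*Proof.* The first bracket in Lemma 1 is nonnegative, and $\delta\le1$. Let $a(m)$ be the positive part of the sum of the two brackets. Lemma 1 and $U\ge0$ give $U(n,v)\ge a^*(n)$. Therefore

$$u(v)\ge\mu\,\mathbb Ea(N)\ge\mu\big(S(w)+(v-w)q(w)\big).\qquad∎$$

The last lemma concerns only the turnout law and supplies the constants in the theorem. It is proved in Appendix A.1.

**Lemma 4.** *If $\kappa(\lambda)\le\kappa<1$, then*

$$\max\{(1-\kappa)/4,\ (1-\sqrt\kappa)^2\}\le\mu(\lambda)\le1-\kappa(\lambda).$$

*If $\lambda$ is nonincreasing, then $\kappa(\lambda)\le1/2$ and $\mu(\lambda)\ge1/4$.*

To prove part (a), apply Lemma 3 when $v_2>v_1$ and Lemma 2 otherwise. As $u\ge0$, in both cases

$$S(v_1)+(v_2-v_1)^+q(v_1)\le u(v_2)/\mu+(1+\alpha)u(v_1).$$

Taking expectations and using $\mathbb ES\ge\Pi_B$ gives the bound on $\Pi_B$.

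For part (b), fix $w<r$ and average Lemma 3 over $v$ drawn from $F$ conditional on $v>r$. This gives

$$S(w)+(m_r-w)q(w)\le\frac{\Pi_B}{\mu\bar F(r)}.$$

Use Lemma 2 for $w\ge r$, and integrate over $w$:

$$\mathbb ES+\mathbb E[q(v)(m_r-v);\,v<r]\le\Big(\frac{F(r)}{\mu\bar F(r)}+1+\alpha\Big)\Pi_B .$$

Again $\mathbb ES\ge\Pi_B$ gives the bound on $\Pi_B$.

Both bounds on the loss follow from (1), because $(1-q)v+qy\ge\min\{v,y\}$ for $q\in[0,1]$. ∎

### 3.2 Matching Mechanisms

We now give two mechanisms for bounded turnout, with $K$ the largest point of the support. Their purpose is to test the lower bound. They use knowledge of $F$ and $\lambda$, they rely on fines that are not paid in equilibrium, and we exhibit only one equilibrium of each.

In both, a message is either a *ticket* or a *report* $w>0$. Unless there is exactly one report and $m\le K$ tickets, there is no sale and every message pays a large fine. If $m=0$, the report receives the good for free. If $m\ge1$, the good is sold at a unit price $r$ as follows.

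- **Call mechanism.** If $w\ge r$, the report buys everything. Otherwise the tickets split the good equally.
- **Fixed-price mechanism.** There is a cutoff $r_0<r$. If $w\le r_0$, there is no sale. If $r_0<w<r$, the tickets split the good equally. If $w\ge r$, each ticket buys $1/K$ and the report buys the rest.

The call mechanism also pays a bonus $B$ whenever $0\le m\le M$, for a chosen $M$. Each ticket receives $B/M$ and the report receives the remainder. In the equilibria we construct, each early bidder sends one ticket and Bob reports $v$.

Let $\beta_\kappa=\mathbb E[v\mid v<F^{-1}(\kappa)]$. This is the $\kappa$-quantile of Alice's bid in MPR's equilibrium without a reserve.

**Theorem 2.** *Suppose turnout is bounded and $\kappa=\kappa(\lambda)<1$. The infimum $\mathrm{Loss}^*$ of the loss over always-selling equilibria of all mechanisms satisfies*

$$\frac{1-\kappa}{5-\kappa}\,(p_0-\beta_\kappa)\ \le\ \mathrm{Loss}^*\ \le\ p_0-\beta_\kappa+\lambda_0p_0 .$$

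In the worst case over turnout laws, we can close the gap completely and drop the requirement to sell.

**Theorem 3.** *Suppose $\ln v$ has a log-concave density, and fix $\theta\in(0,1)$. There are prices $0<r_0<r$ such that*

$$r_0\bar F(r_0)=(1-\theta)\,r\bar F(r),\qquad \mathbb E[r-v;\ r_0<v<r]=\theta\,\mathrm{Call}(r).\tag{2}$$

*Fix such a pair and let $V_\theta=r\bar F(r_0)$.*

*(a) If $N\le K$ and $\mathbb EN\ge\theta K$, the fixed-price mechanism has an equilibrium with revenue $(1-\lambda_0)V_\theta$.*

*(b) If $\mu(\lambda)\ge1-\theta$, no equilibrium of any mechanism has revenue above $V_\theta$.*

*(c) For every $\varepsilon>0$ there are a $K$ and a turnout law as in (a), with $\lambda_0<\varepsilon$, under which no equilibrium of any mechanism has revenue above $V_\theta+\varepsilon$.*

The second equation in (2) is Rock's break-even condition in option form. The early bidders write a put, cancelled below $r_0$, and are paid with $\theta$ calls. The laws in part (c) spread turnout over many orders of magnitude.

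MPR stress that their auction does not degenerate: an uninformed rival is enough to discipline Bob. In our model this can fail for all mechanisms at once. Let $R_M=\max_r r\bar F(r)$, the most the seller can earn from Bob alone (Myerson, 1981).

**Corollary 1.** *If $\ln v$ has a log-concave density, every equilibrium of every mechanism has*

$$\mathrm{Rev}\le\Big(\sqrt{R_M}+\sqrt{(1-\mu(\lambda))\,p_0}\Big)^2 .$$

*There are bounded turnout laws for which $\lambda_0$ and $1-\mu(\lambda)$ are both arbitrarily small.*

### 3.3 The First-Price Auction

Since Bob now observes the turnout, MPR's equilibrium no longer applies. For common turnout laws, however, its order of magnitude does. Consider the first-price auction with nonnegative bids, no reserve, and ties split equally among messages. Let $n^*$ be the least $n$ with $\mathbb E[N;\,N\le n]\ge\mathbb EN/2$.

**Theorem 4.** *Suppose $\lambda$ is nonincreasing. Every equilibrium of the first-price auction always sells and satisfies*

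$$X/5\ \le\ \mathrm{Loss}\ \le\ (9+47\lambda_1n^*)\,X+\lambda_0p_0 .$$

*If $\ln v$ has a log-concave density, an equilibrium exists.*

For uniform turnout, $\lambda_1n^*\le1$. For geometric turnout, Markov's inequality gives $n^*\le2\,\mathbb EN^2/\mathbb EN$, and hence $\lambda_1n^*\le4$. In these cases the first-price auction is within a constant factor of the best always-selling mechanism, apart from the term $\lambda_0p_0$. It requires the seller to know neither $F$ nor $\lambda$.

### 3.4 Extension: Bob Is Never Alone

A mechanism *respects the limit price* $L\ge0$ if its total payment is always at least $L$ times the quantity sold. For $L=0$, this says only that the seller never pays on net.

**Proposition 1.** *Suppose $\lambda_0=0$ and the mechanism respects the limit price $L$. Let $\lambda^\varepsilon$ be obtained by adding mass $\varepsilon>0$ at zero and renormalizing. Then each bound on the loss that Theorem 1 gives for $\lambda^\varepsilon$ holds for $\lambda$ after subtracting $\varepsilon\,(p_0-L\bar F(L))$.*

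*Proof.* Extend the equilibrium outcome to $n=0$ by letting Bob buy the good at $L$ when $v\ge L$. The inequality of Lemma 1 holds at $n=0$, since its right side is at most $(v-L)^+$. The proof of Theorem 1 uses only that inequality and the participation constraints, so it applies to the extended outcome under $\lambda^\varepsilon$. The loss of that outcome is $[\mathrm{Loss}+\varepsilon(p_0-L\bar F(L))]/(1+\varepsilon)$. ∎

For turnout uniform on $\{1,\dots,K\}$, take $\varepsilon=1/K$. The bounds for nonincreasing laws then hold up to an error of at most $p_0/K$.

## 4 Continuous-Time Setting and Comparative Statics

As in MPR, let the price follow a driftless geometric Brownian motion. Early bidders act at time $0$ and Bob acts at time $T$. With $s=\sigma\sqrt T$ and $Z$ standard normal,

$$v=p_T=p_0e^{sZ-s^2/2},\qquad X=p_0\big(2\Phi(s/\sqrt2)-1\big)\le p_0s/\sqrt\pi .$$

Here $\Phi$ and $\phi$ are the standard normal distribution function and density.

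**Corollary 2.** *(a) There is an absolute constant $s_0>0$ such that the following holds for $s\le s_0$. For every nonincreasing $\lambda$, every equilibrium of every mechanism has*

$$\mathrm{Loss}\ge0.183\,p_0s\ge0.324\,X.$$

*For turnout uniform on $\{0,\dots,K\}$, the fixed-price mechanism has an equilibrium with $\mathrm{Loss}\le0.277\,p_0s+p_0/(K+1)$.*

*(b) For each $\kappa\in(0,1)$ there are constants $c_\pm(\kappa)>0$ with the following properties as $s\to0$, uniformly over bounded turnout laws with $\kappa(\lambda)=\kappa$. Every equilibrium of every mechanism has $\mathrm{Loss}\ge(c_--o(1))p_0s$, and some equilibrium has $\mathrm{Loss}\le(c_++o(1))p_0s+\lambda_0p_0$. As $\kappa\to0$,*

$$c_-(\kappa)\sim c_+(\kappa)\sim\sqrt{2\ln(1/\kappa)} .$$

*Proof.* Apply Theorem 1(b) with $F(r)=\Phi(z)$. As $s\to0$, we have $(m_r-v)/(p_0s)\to\phi(z)/\Phi(-z)-Z$ and $v/(p_0s)\to\infty$. By Fatou's lemma,

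$$\frac{\mathrm{Loss}}{p_0s}\ge\frac{\phi(z)}{\alpha\Phi(-z)+\Phi(z)/\mu}-o(1),\tag{3}$$

where the error depends only on $s,z,\kappa,\mu$.

For (a), take $\alpha=1$, $\mu=1/4$ and $z=-0.55$. The fraction in (3) is $0.18305\ldots$. For the upper bound, take $r_0=0$ and $r=p_0(1-ds)$ with $d=0.277$. By Appendix A.2, it suffices that $\mathrm{Call}(r)/2\ge\mathrm{Put}(r)$. This holds for small $s$, since

$$\frac{\mathrm{Call}(r)-2\,\mathrm{Put}(r)}{p_0s}\to d-\big(\phi(d)-d\,\Phi(-d)\big)=0.277-0.2756\ldots>0 .$$

The revenue is then $(1-\lambda_0)r$.

For (b), let $c_-$ be the supremum over $z$ of the fraction in (3), with $\mu=(1-\sqrt\kappa)^2$. Since $\beta_\kappa=p_0\Phi(\Phi^{-1}(\kappa)-s)/\kappa$, Theorem 2 gives $c_+=\phi(\Phi^{-1}(\kappa))/\kappa$.

As $z\to-\infty$, we have $\phi(z)/\Phi(z)\sim\sqrt{2\ln(1/\Phi(z))}$. This gives the asymptotics of $c_+$. Choosing $\Phi(z)=\kappa\ln(1/\kappa)$ gives $c_-\ge(1-o(1))\sqrt{2\ln(1/\kappa)}$. Finally, the denominator in (3) is at least $\max\{\kappa,\Phi(z)\}$. Since $\phi/\Phi$ is decreasing, this gives $c_-\le c_+$ for $\kappa\le1/2$. ∎

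## 5 Value of Timing Games

Hold the mechanism and the early bidders' strategy fixed, and let Bob secretly wait until $T+\Delta$. His marginal gain from delay is

$$\Theta=\liminf_{\Delta\downarrow0}\frac{\mathbb Eu(p_{T+\Delta})-\mathbb Eu(p_T)}{\Delta}.$$

MPR instead differentiate the equilibrium profit, so that Alice reacts to the delay. In their auction without a reserve, $u(v)=\mathbb E(v-v_2)^+$, and $\Theta$ is half of their derivative. Both are of order $p_0\sigma/\sqrt T$ for short leads. In our model, a mechanism with a comparable loss creates at least this order of pressure.

**Theorem 5.** *For every $\kappa<1$ and $C>0$ there are $c',s_0>0$ such that the following holds in the setting of Section 4. If $\kappa(\lambda)\le\kappa$ and $s\le s_0$, every equilibrium with $\mathrm{Loss}\le Cp_0s$ has $\Theta\ge c'p_0\sigma/\sqrt T$.*

*Proof.* Normalize $p_0=1$ and put $\mu=(1-\kappa)/4$. By (1), both $\Pi_B$ and $\mathbb E[v(1-q(v))]$ are at most $Cs$. Since $\mathbb ES\ge0$, Lemma 2 gives $\mathbb ES^-\le\mathbb ES^+\le Cs/(1-\kappa)$.

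For small $s$, each of the events

$$\{S(v)<-Cs/\mu\},\qquad \{|v-1|>2s\},\qquad \{|v-1|\le2s,\ q(v)<1/2\}$$

therefore has probability at most $1/4$. So some $w\le1+2s$ has $q(w)\ge1/2$ and $S(w)\ge-Cs/\mu$.

Let $D=2+2(3C+1)/\mu$, and take $s$ small enough that $Ds\le1/2$. Lemma 3 gives $u(1+Ds)\ge(2C+1)s$. The function $u$ is convex and 1-Lipschitz, because each $U(n,\cdot)$ is a supremum of affine functions with slopes in $[0,1]$. By Jensen's inequality, $u(1)\le Cs$. Hence

$$u(1+Ds)-2u(1)+u(1-Ds)\ge s .$$

Let $\nu$ be the measure $u''$. The left side equals $\int(Ds-|k-1|)^+\nu(dk)$, so $\nu([1-Ds,1+Ds])\ge1/D$.

Now $u(v)$ is an affine function plus $\int(v-k)^+\nu(dk)$, and the price is a martingale. Fatou's lemma and the Black–Scholes theta of a call give

$$\Theta\ge\frac{\sigma}{2\sqrt T}\int\phi\Big(\frac{\ln(1/k)}{s}+\frac s2\Big)\nu(dk)\ge\frac{\sigma}{2\sqrt T}\cdot\frac{\phi(2D+1)}{D}.\qquad∎$$

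## References

- Brooks, B., Du, S. (2021). Optimal auction design with common values: An informationally robust approach. *Econometrica* 89.
- Cai, Y., Devanur, N., Weinberg, S. M. (2016). A duality based unified approach to Bayesian mechanism design. *STOC*.
- Du, S. (2018). Robust mechanisms under common valuation. *Econometrica* 86.
- Engelbrecht-Wiggans, R., Milgrom, P., Weber, R. (1983). Competitive bidding and proprietary information. *Journal of Mathematical Economics* 11.
- Lauermann, S., Speit, A. (2023). Bidding in common-value auctions with an unknown number of competitors. *Econometrica* 91.
- Mazorra, B., Della Penna, N. (2023). The cost of Sybils, credible commitments, and false-name proof mechanisms. arXiv:2301.12813.
- McAfee, R. P., McMillan, J., Reny, P. (1989). Extracting the surplus in the common-value auction. *Econometrica* 57.
- Moallemi, C., Pai, M., Robinson, D. (2025). Latency advantages in common-value auctions. arXiv:2504.02077.
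- Moallemi, C., Pai, M., Robinson, D., Schlegel, C. (2026). The geography of (concurrent) block proposing. arXiv:2610.18812.
- Myerson, R. (1981). Optimal auction design. *Mathematics of Operations Research* 6.
- Myerson, R. (1998). Population uncertainty and Poisson games. *International Journal of Game Theory* 27.
- Pan, M., Mazorra, B., Schlegel, C., Mamageishvili, A. (2024). On Sybil-proof mechanisms. arXiv:2407.14485.
- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34.
- Rochet, J.-C., Vila, J.-L. (1994). Insider trading without normality. *Review of Economic Studies* 61.
- Rock, K. (1986). Why new issues are underpriced. *Journal of Financial Economics* 15.
- Yokoo, M., Sakurai, Y., Matsubara, S. (2004). The effect of false-name bids in combinatorial auctions: New fraud in Internet auctions. *Games and Economic Behavior* 46.
- Zeng, H. (2025). Identity-compatible auctions. arXiv:2511.00723.

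## A Appendix: Proofs

### A.1 Proof of Lemma 4

*Upper bound.* The supremum defining $\kappa(\lambda)$ may be restricted to $M$ in the support. For such $M$, take $a=\mathbf 1\{m\le M\}$. Then $a^*(n)=(1-n/M)^+$, so $\mu(\lambda)\le1-\mathbb E[N\mid N\le M]/M$.

*A coupling criterion.* Suppose $N'\le N$ is coupled with $N$ so that $\mathbb P(N'=n)\le\lambda_n/\rho$ for all $n$ and $\delta(N',N)\ge\gamma$. Then

$$\mathbb Ea^*(N)\ge\rho\,\mathbb Ea^*(N')\ge\rho\gamma\,\mathbb Ea(N),$$

so $\mu(\lambda)\ge\rho\gamma$.

If $\lambda$ is nonincreasing, $N'=\lfloor N/2\rfloor$ works with $\rho=\gamma=1/2$. Also, a nonincreasing law on $\{0,\dots,M\}$ has mean at most $M/2$, so $\kappa(\lambda)\le1/2$.

*The bound $(1-\sqrt\kappa)^2$.* Let $Q(t)=\min\{n:\mathbb P(N\le n)\ge t\}$. For $0<p<1$,

$$\int_0^pQ(t)\,dt\le\kappa\,p\,Q(p).\tag{4}$$

This is trivial if $Q(p)=0$. Otherwise put $M=Q(p)$. The average of $Q$ over $(0,p)$ is at most its average over $(0,\mathbb P(N\le M))$, which is $\mathbb E[N\mid N\le M]\le\kappa M$.

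With $\rho=1-\sqrt\kappa$, (4) gives $(1-\rho)Q(\rho p)\le\kappa Q(p)$. That is, $Q(\rho p)\le\sqrt\kappa\,Q(p)$. Apply the criterion to $N=Q(t)$ and $N'=Q(\rho t)$, with $t$ uniform and $\gamma=\rho$.

*The bound $(1-\kappa)/4$.* For $t<1/2$ let $g(t)=\delta(Q(t),Q(2t))$. The function $\delta$ is nondecreasing in its second argument, and $\delta(n,m)\le\delta(n,k)+\delta(k,m)$ for $n\le k\le m$. So for $t<p\le1/2$,

$$\delta(Q(t),Q(p))\le\sum_{j\ge0}g(2^jt)\,\mathbf 1\{2^jt<p\}.$$

Integrate over $t\in(0,p)$. The left side gives at least $(1-\kappa)p$ by (4), and the right side gives $2\int_0^pg$. Thus

$$\int_0^pg\ge\frac{1-\kappa}{2}\,p\qquad\text{for all }p\le1/2.\tag{5}$$

Let $\bar a(m)=\sup_{m'\ge m}a(m')$. Then $a^*(Q(t))\ge g(t)\,\bar a(Q(2t))$. The function $t\mapsto\bar a(Q(2t))$ is nonincreasing, so its superlevel sets are initial intervals. Applying (5) to each of them,

$$\mathbb Ea^*(N)\ge\int_0^{1/2}g(t)\,\bar a(Q(2t))\,dt\ge\frac{1-\kappa}2\int_0^{1/2}\bar a(Q(2t))\,dt\ge\frac{1-\kappa}4\,\mathbb Ea(N).\qquad∎$$

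### A.2 The Two Mechanisms and Proof of Theorem 2

*Early bidders.* An early bidder who sends a report is fined for sure. One who sends several tickets is fined when $N=K$, an event to which she assigns positive probability. Her expected gain outside the fined event is bounded independently of the fine and of her number of tickets. So with a large fine, one ticket is a best response whenever the early bidders' total expected payoff is nonnegative.

*Bob.* A list that triggers the fine earns at most zero. So at turnout $n$ he chooses a report and a total ticket count $m\in[n,K]$. If $n=0$, adding no tickets gives him the good for free, along with the whole bonus if there is one. This is optimal.

Now let $n\ge1$, so that he pays $r$ per unit. In the fixed-price mechanism his share is at most $1-n/K$, and reporting truthfully earns $(1-n/K)(v-r)^+$. In the call mechanism he earns at most $(v-r)^+$ from trade and at most $B(1-n/M)^+$ from the bonus. A truthful report with no tickets attains both.

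*The fixed-price mechanism.* The early bidders' total expected payoff is at least

$$\frac{\mathbb EN}{K}\,\mathrm{Call}(r)-\mathbb E[r-v;\ r_0<v<r].\tag{6}$$

If (6) is nonnegative, we have an equilibrium with revenue $(1-\lambda_0)r\bar F(r_0)$.

*The call mechanism.* Choose $M$ attaining $\kappa=\kappa(\lambda)$. The early bidders' total expected payoff is

$$\kappa B\,\mathbb P(N\le M)-(1-\lambda_0)\mathrm{Put}(r).$$

Choose $B$ to make this zero. The resulting equilibrium always sells, and its revenue is

$$(1-\lambda_0)\big(r-\mathrm{Put}(r)/\kappa\big).$$

If $\lambda_0=0$, then $\kappa=1$, and the revenue $\mathbb E\min\{v,r\}$ tends to $p_0$ as $r\to\infty$. If $\kappa<1$, the choice $r=F^{-1}(\kappa)$ gives revenue $(1-\lambda_0)\beta_\kappa$. This proves the upper bound in Theorem 2.

*The lower bound.* Apply Theorem 1(b) with $q=1$, $r=F^{-1}(\kappa)$ and $\mu=(1-\kappa)/4$. Then $c_r=\mu/(\alpha(1+\mu))$, and

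$$\mathbb E[m_r-v;\,v<r]=m_r-p_0=\alpha(p_0-\beta_\kappa).$$

Since $\mu/(1+\mu)=(1-\kappa)/(5-\kappa)$, the bound follows. ∎

### A.3 Proof of Theorem 3 and Corollary 1

A log-concave density has a log-concave survival function (Prékopa, 1973). So $\psi(x)=\ln\bar F(e^x)$ is concave and strictly decreasing.

*Existence of the prices.* The function $r\bar F(r)$ is log-concave in $\ln r$ and vanishes at $0$ and $\infty$. It therefore increases strictly up to its first maximizer. For each $r$, let $r_0(r)<r$ be the smallest solution of the first equation in (2). This solution is continuous in $r$ and tends to zero as $r\to0$ or $r\to\infty$. Hence

$$\theta\,\mathrm{Call}(r)-\mathbb E[r-v;\ r_0(r)<v<r]$$

is continuous, with limits $\theta p_0$ and $-\infty$. So it has a zero.

*Part (a).* We may reduce $K$ to the largest point of the support. Then (6) is nonnegative by (2).

*Part (b).* Put $\eta=\bar F(r)/\bar F(r_0)\in(0,1)$, and define $h(w)>w$ by $\bar F(h(w))=\eta\bar F(w)$. Then $h(r_0)=r$. If $v\sim F$, then $h(v)$ is distributed as $F$ conditioned on its top $\eta$ fraction. So $\mathbb Eu(h(v))\le\Pi_B/\eta$.

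Let $0<\mu\le\mu(\lambda)$. Since $\mathbb ES=\mathbb E[vq(v)]-\mathrm{Rev}$, Lemma 3 and (1) give

$$\mu\eta\,\big(\mathbb E[h(v)q(v)]-\mathrm{Rev}\big)\le\Pi_B\le\mathbb E[vq(v)]-\mathrm{Rev}.$$

As $0\le q\le1$, it follows that

$$\mathrm{Rev}\le\frac{\mathbb E\big(v-\mu\eta\,h(v)\big)^+}{1-\mu\eta}.\tag{7}$$

We evaluate the right side at $\mu=1-\theta$. The first equation in (2) gives $\mu\eta=r_0/r$. The ratio $h(w)/w$ is nonincreasing, because $\psi$ is concave and decreasing and $\psi(\ln h(w))-\psi(\ln w)=\ln\eta$. Hence $w-\mu\eta h(w)$ is nonpositive below $r_0$ and nonnegative above it. The numerator of (7) is therefore

$$\mathbb E[v;\,v>r_0]-\mu\,\mathbb E[v;\,v>r]=r\bar F(r_0)-\mu r\bar F(r)=(1-\mu\eta)V_\theta .$$

The first equality here is the second equation in (2). This proves (b).

*Part (c).* Fix an integer $J\ge2$ and put $\omega=(1-\theta)/(J+J^2)$. Let $n_0=0$ and $n_j=J^{j-1}$ for $j\ge1$, and set $K=n_{J^2+1}$. Give mass $J\omega$ to $0$, mass $\omega$ to each of $n_1,\dots,n_{J^2}$, and mass $\theta$ to $K$. Then $\mathbb EN\ge\theta K$ and $\lambda_0<1/J$.

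For $a\ge0$ let $\bar a_j=\max_{i\ge j}a(n_i)$. We have $a^*(0)=\bar a_0$ and $a^*(n_j)\ge(1-1/J)\bar a_{j+1}$ for $1\le j\le J^2$. Also $J\bar a_0\ge(1-1/J)(J\bar a_0+\bar a_1)$. Therefore

$$\mathbb Ea^*(N)\ge\Big(1-\frac1J\Big)\,\omega\Big(J\bar a_0+\sum_{j=1}^{J^2}\bar a_j\Big)\ge\Big(1-\frac1J\Big)(1-\theta)\,\mathbb Ea(N).$$

The last step holds because $\bar a$ is nonincreasing, so its mean conditional on $N<K$ is at least its unconditional mean.

Thus (7) holds with $\mu=(1-1/J)(1-\theta)$. Its right side is continuous in $\mu$, so it tends to $V_\theta$ as $J\to\infty$.

*Corollary 1.* The bound is trivial if $\mu(\lambda)=0$. Otherwise apply (b) with $\theta=1-\mu(\lambda)$. For $0<t<1$, (2) and Markov's inequality give

$$V_\theta\le r\bar F((1-t)r)+r\,\mathbb P\big(r_0<v\le(1-t)r\big)\le\frac{R_M}{1-t}+\frac{\theta p_0}{t}.$$

Minimizing over $t$ gives the stated bound. The laws in (c), with $\theta$ small and $J$ large, give the last claim. ∎

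### A.4 Proof of Theorem 4

Fix an equilibrium. For $b\ge0$, let $G(b)$ be the probability that a given early bidder sends no bid above $b$. Bob can bid just above any $b$, and $G$ is upper semicontinuous. So for $n\ge1$,

$$U(n,v)=\max_{0\le b\le v}(v-b)G(b)^n .$$

When this is positive, his highest bid is almost surely a maximizer. Also $U(0,v)=v$.

*Step 1: the good is always sold and early bidders earn zero.* If early bidders abstain with positive probability, their payoff is zero. In that case $G(0)>0$, so Bob always bids.

Otherwise the good is clearly sold. Let $\underline b$ be the bottom of the support of $G$. For $n\ge1$ and $v>\underline b$, we have $U(n,v)>0$. Bob's highest bid then exceeds $\underline b$ almost surely, since a bid of $\underline b$ can at best tie. An early list whose highest bid is in $[\underline b,\underline b+\varepsilon]$ earns at most the expectation of

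$$(v-\underline b)^+\,\mathbf 1\{\text{Bob sends no bid above }\underline b+\varepsilon\}.$$

This expectation vanishes as $\varepsilon\to0$. Such lists are played with positive probability for every $\varepsilon$, so the equilibrium payoff is zero.

Hence $\mathrm{Loss}=\Pi_B$, and Theorem 1 gives the lower bound.

*Step 2: a deviation by an early bidder.* By Jensen's inequality, $\mathrm{Put}(p_0)=\mathrm{Call}(p_0)\le X$. Put $\bar v=p_0+2X$ and $U_n=U(n,\bar v)$. Then $F(\bar v)\ge1/2$ and $\mathbb EU(n,v)\le U_n+X$.

Suppose $n\ge1$ and $U_n\ge8X$. Let $b$ be the largest maximizer at $(n,\bar v)$, and put $g=G(b)>0$. For $1\le k\le n$ and $b<b'\le v\le\bar v$,

$$\frac{v-b'}{v-b}\le\frac{\bar v-b'}{\bar v-b}<\Big(\frac g{G(b')}\Big)^n\le\Big(\frac g{G(b')}\Big)^k .$$

So Bob bids at most $b$ whenever $1\le N\le n$ and $b<v\le\bar v$. An early bid just above $b$ cannot be profitable. In the limit, this gives

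$$\mathbb E[(v-b)^+;\,v\le\bar v]\sum_{k=1}^nk\lambda_kg^{k-1}\le\mathrm{Put}(b)\sum_{k\ge1}k\lambda_kg^{k-1}.$$

Since $\bar v-b\ge U_n\ge8X$, we have $b<p_0$ and $\mathrm{Put}(b)\le X$. The expectation on the left is at least $(p_0-b)/2-X\ge U_n/4$. Therefore

$$\Gamma:=\frac{\sum_{k=1}^nk\lambda_kg^{k-1}}{\sum_{k\ge1}k\lambda_kg^{k-1}}\le\frac{4X}{U_n}.\tag{8}$$

*Step 3: a doubling inequality.* Removing a nonincreasing factor from the weights can only lower $\Gamma$. Removing $g^{k-1}$ gives $\Gamma\ge\mathbb E[N;\,N\le n]/\mathbb EN$. By (8), $U_n\le8X$ for all $n\ge n^*$.

If $g<1$, removing $\lambda_k$ instead gives

$$\Gamma\ge(1-g)^2\sum_{k=1}^nkg^{k-1}\ge(1-g^{n/2})^2 .$$

The middle expression is the probability that two independent geometric variables on $\{0,1,\dots\}$ sum to less than $n$. This happens whenever both are less than $n/2$. The outer inequality is trivial if $g=1$.

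By (8), $g^{n/2}\ge1-2\sqrt{X/U_n}$. Since $U_{2n}\ge U_ng^n$, we obtain

$$\sqrt{U_n}\le\sqrt{U_{2n}}+2\sqrt X\qquad\text{whenever }U_n\ge8X.$$

By induction, $U_n\le(\sqrt8+2j(n))^2X$, where $j(n)=\max\{0,\lceil\log_2(n^*/n)\rceil\}$. For $i\ge1$, we have $\mathbb P(N\ge1,\ j(N)\ge i)\le\lambda_1n^*2^{1-i}$. Summing by parts,

$$\Pi_B\le\lambda_0p_0+9X+\lambda_1n^*X\sum_{i\ge1}(4\sqrt8+8i-4)2^{1-i}.$$

The sum equals $8\sqrt8+24<47$, which proves the upper bound.

*Step 4: existence.* Suppose $\ln v$ has a log-concave density, and note that $\lambda_1>0$. For $0<b<p_0$, $0\le g\le1$ and $h\ge0$, define

$$\Psi(b,g,h)=\sum_{k\ge1}k\lambda_kg^{k-1}\,\mathbb E\big[v-b;\ v<b(1+h/k)\big].$$

This function is continuous, strictly increasing in $h$, negative at $h=0$, and positive for large $h$. So it has a unique root $H(b,g)>0$, which is continuous in $(b,g)$. Moreover, $H(b,0)\to\infty$ as $b\uparrow p_0$.

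The root is nondecreasing in $g$. Indeed, at a root the expectations change sign at most once as $k$ grows, from positive to negative. Raising $g$ multiplies the terms by factors increasing in $k$, which makes $\Psi\le0$.

The root is also nondecreasing in $b$. Substituting $v=by$ gives

$$\Psi=b^2\int(y-1)\,W(y)\,f(by)\,dy,$$

where $f$ is the density of $v$ and $W\ge0$ does not depend on $b$. For $b'>b$, log-concavity makes $f(b'y)/f(by)$ nonincreasing in $y$. So raising $b$ from a root makes $\Psi\le0$.

It follows that $1/(bH(b,g))$ extends continuously by zero to $b=p_0$, and is bounded for $b$ bounded away from $0$. By Peano's theorem, the equation

$$(\ln G)'(b)=\frac1{b\,H(b,G(b))},\qquad G(p_0)=1,$$

has an increasing solution on $(0,p_0]$. The function $h(b)=H(b,G(b))$ is continuous, nondecreasing, and tends to infinity at $p_0$. It is bounded near zero, so $G(0+)=0$.

Let each early bidder send one bid drawn from $G$. At turnout $k\ge1$, Bob's payoff $(v-b)G(b)^k$ is increasing at $b\in(0,p_0)$ exactly when $v>b(1+h(b)/k)$. This threshold increases continuously and strictly from $0$ to $\infty$. So his best response is the unique bid at which it equals $v$. At turnout $0$ he bids $0$.

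An early bid $b\in(0,p_0)$ then earns $\Psi(b,G(b),h(b))/\mathbb EN=0$. A bid of $0$ never wins, and a bid $b\ge p_0$ earns $p_0-b\le0$. Ties have probability zero, so only a bidder's highest bid matters. These strategies form an equilibrium. ∎
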